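\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheoremstyle{stmt}{3pt}{3pt}{\itshape}{}{\bfseries}{}{1em}{(\thmnumber{#2})}
\theoremstyle{stmt}
\newtheorem{stmt}{}[section]
\newcommand{\rf}[1]{(\ref{#1})}
\newcommand{\xhdr}[1]{\paragraph{\bf #1.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Simplicity and Overlapping Disadvantage: \\ Sharp Thresholds in the Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg and Mullainathan proved two results about screening applicants when one group is disadvantaged. Any simple scoring rule can be bettered in efficiency and equity at once, and simplification rewards a decision-maker for penalizing membership in the group. We ask what happens when there are $m$ overlapping disadvantaged groups, none of which may be harmed by an improvement. The first result holds for two groups and fails for three: there is a decision tree under which no group can gain unless another group, or efficiency, loses. The penalty for membership persists up to four groups and fails for five, where every additional disadvantage can raise an applicant's score. We then ask how much must be assumed about intersections of groups to recover the two results. For every $m \geq 9$ the answer is exact: disadvantage must be assumed for intersections of up to $m-1$ groups for the first result, and of up to $m-3$ groups for the second.
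\end{abstract}

\section{Introduction}

A college, employer or lender that ranks applicants will often use a simple score, such as a small decision tree or a function of a few variables. Kleinberg and Mullainathan \cite{km} identified two costs of doing so when one group of applicants is disadvantaged.
\begin{itemize}
\item {\em Improvability.} Another rule admits applicants at least as good, and at least as many members of the group, at every admission rate. At some rate it does strictly better on both counts.
\item {\em Bias.} Among applicants whom the simple score pools together, group membership is bad news about productivity. A decision-maker who wants efficiency therefore gains by scoring the group lower.
\end{itemize}
The first result is forceful because it needs no exchange rate between efficiency and equity. People who weigh the two differently can still agree to give up the simple rule.

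\xhdr{The present work: More than one disadvantaged group}
An admissions office usually attends to several groups at once, for example low-income, rural and first-generation applicants. These groups overlap, and a change that helps one can displace another. If the case against simplicity is still to command agreement, the better rule must harm none of them. Suppose, then, that each of $m$ groups is disadvantaged in exactly the sense of \cite{km}. Does a simple rule always have an improvement that all $m$ groups can accept?

\xhdr{The present work: Summary of results}
The answer is yes for two groups and no for three. The bias phenomenon lasts longer. With up to four groups, some disadvantage must lower an applicant's score in some context. With five, every disadvantage can raise the score in every context.

It is natural to respond by strengthening the hypothesis. Say that disadvantage has {\em order $q$} if every intersection of at most $q$ of the groups is itself disadvantaged. One might hope that pairs or triples would be enough. In fact almost all orders are needed:
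\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & order $1$ suffices & least sufficient order \\
 & exactly when & for $m \geq 9$ \\ \hline
every simple rule is improvable & $m \leq 2$ & $m-1$ \\ \hline
every variable-selection rule is improvable & $m \leq 4$ & $m-3$ \\ \hline
pooling turns disadvantage into bias & $m \leq 4$ & $m-3$ \\ \hline
\end{tabular}
\end{center}
The counterexamples for the first row are decision trees. So decision trees and variable selection, which behave alike for one group, come apart when there are several.

\xhdr{Scope of results}
As in \cite{km}, a rule is a ranking, and an improvement must be at least as good at every admission rate. Our counterexamples use this requirement. They also use dependence among the group memberships, and we show that they must. They mark the limits of what disadvantage alone implies; we make no claim about how often they arise in data.

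\section{An Informal Overview of the Argument}

Call the set of groups to which an applicant belongs their {\em type}. One change to a ranking is acceptable to everyone. If two applicants have the same features, and the lower-ranked one has all the disadvantages of the other and more, we can exchange them. The positive results show that such a pair must exist. The counterexamples are simple rules with no such pair, for which we can also exclude every more elaborate trade.

With one group, the two types are comparable. With two groups, types $\{1\}$ and $\{2\}$ are not, but every member of the first group still has all the disadvantages of every non-member of the second. That is enough to force an exchange. With three groups there is no such comparison, and different types can be pooled in staggered ways that hide the disadvantage.

Variable selection pools all types in the same way, which makes hiding harder. If there is no exchange, the types that score above average form an upward-closed family, like the winning coalitions of a voting system. Disadvantage then says that every voter appears more often in a random losing coalition than in a random winning one. This first becomes possible with five voters.

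\section{A Model with Overlapping Groups}

For $m=1$ the model below is that of \cite{km}.

\subsection{Types and Disadvantage}

An applicant has a feature vector $x \in \{0,1\}^k$ and a {\em type} $\tau \subseteq [m] = \{1,\ldots,m\}$. A pair $(x,\tau)$ is a {\em row}. Productivity is a function $f(x)$ of the features alone, and distinct feature vectors have distinct productivities. A {\em population} gives each row a positive measure, with total measure $1$. We require populations to be {\em generic}: two different non-empty sets of rows have different averages of $f$, unless all their rows share one feature vector.

For $S \subseteq [m]$, let $D_S = \{\tau : \tau \supseteq S\}$ and $\sigma_S(x) = \Pr[\tau \in D_S \mid x]$. The $j$th disadvantaged group is $D_j = D_{\{j\}}$, with share $\sigma_j(x)$.

\begin{stmt}
{\em (Disadvantage of order $q$.)} For every $S$ with $1 \leq |S| \leq q$, if $f(x) > f(x')$ then $\sigma_S(x) < \sigma_S(x')$.
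\end{stmt}

Order $1$ is the likelihood-ratio condition of \cite{km}, imposed on each group and its complement.

\subsection{Approximators and Improvability}

An {\em approximator} divides the population into finitely many {\em cells}, which may contain fractions of rows. The {\em value} of a cell is its average productivity. The approximator lists its cells in non-increasing order of value, and the order of tied cells is part of its specification. A cell is {\em non-trivial} if it contains more than one feature vector, and an approximator is non-trivial if it has such a cell.

An approximator is {\em simple} if it is non-trivial and each cell is a {\em cube}: the set of all rows with prescribed values for some of the $k+m$ feature and membership bits. The leaves of a decision tree are cubes. So are the cells of a {\em variable-selection} rule, in which the same bits are prescribed in every cell. When cells consist of whole rows, $s(x,\tau)$ denotes the value of the cell containing $(x,\tau)$.

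At admission rate $r$, an approximator $g$ admits its cells in order up to total measure $r$, taking a uniform fraction of the last one. Let $V_g(r)$ be the total productivity admitted, and let $W_{g,j}(r)$ be the measure admitted from $D_j$. Dividing by $r$ gives the efficiency and equity of \cite{km}.

We say that $h$ {\em weakly improves} $g$ if $V_h(r) \geq V_g(r)$ and $W_{h,j}(r) \geq W_{g,j}(r)$ for all $r$ and $j$. It {\em strictly improves} $g$ if, in addition, there is a rate at which both the inequality for $V$ and the inequality for some group are strict.

Our counterexamples satisfy more than the absence of a strict improvement. Call $g$ {\em rigid} if every $h$ that weakly improves it has $W_{h,j}(r) = W_{g,j}(r)$ for all $r$ and $j$.

\subsection{Main Results}

\xhdr{First result: Improvability ends at three groups}

\begin{stmt}\label{first}
(a) Under disadvantage of order $\max(1,m-1)$, every simple approximator is strictly improvable.

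(b) For every $m \geq 3$, some population with disadvantage of order $1$ has a rigid simple approximator.

(c) For every $m \geq 9$, some population with disadvantage of order $m-2$ has a rigid simple approximator.

In (b) and (c) there are three features, and the approximator is a decision tree.
\end{stmt}

\xhdr{Second result: Bias ends at five groups}
Suppose that a rule pools a set $X$ of feature vectors, and that the decision-maker then consults the applicant's type. The resulting score is $\theta_X(\tau) = E[f \mid x \in X,\ \tau]$. We say that a population {\em turns disadvantage into bias} if for every $X$ with $|X| \geq 2$ there are $\tau$ and $j \notin \tau$ with
$$\theta_X(\tau \cup \{j\}) < \theta_X(\tau).$$
For $m=1$, this is the inequality from which \cite{km} derives its second result.

\begin{stmt}\label{second}
(a) Under disadvantage of order $\max(1,m-3)$, the population turns disadvantage into bias, and every non-trivial variable-selection rule is strictly improvable.

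(b) For every $m \geq 5$, both conclusions can fail under disadvantage of order $1$.

(c) For every $m \geq 9$, both conclusions can fail under disadvantage of order $m-4$.

In (b) and (c) there is one feature. The rule that ignores this feature and scores by type is rigid, and its score strictly increases with every added disadvantage.
\end{stmt}

\section{Examples and Basic Phenomena}

This section proves part (b) of both results.

\subsection{Two Tools}

A family of types is an {\em up-set} if it is closed under taking supersets. A set of rows is an up-set if, whenever it contains $(x,\tau)$, it contains every $(x',\tau')$ with $f(x') \geq f(x)$ and $\tau' \supseteq \tau$.

\begin{stmt}\label{rigid}
Suppose that each cell of $g$ consists of whole rows of a single type, and that wherever the type changes along the list of cells, the rows listed so far form an up-set. Then $g$ is rigid.
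\end{stmt}

\begin{proof}
Cut the list into maximal runs of cells of the same type. Let $h$ weakly improve $g$. We show by induction that $h$ and $g$ have admitted the same applicants at the end of each run.

Suppose this holds at rate $r$. Let the next run $R$ have type $\tau$ and end at rate $r'$, and let $R'$ consist of the applicants whom $h$ admits between $r$ and $r'$. For $j \in \tau$, the inequality $W_{h,j}(r') \geq W_{g,j}(r')$ forces all of $R'$ to lie in $D_j$. So every type in $R'$ contains $\tau$. By the up-set property, any row listed after $R$ whose type contains $\tau$ is strictly less productive than every row of $R$. Since $R'$ has the same measure as $R$ and at least the same total productivity, $R' = R$.

Thus $h$, like $g$, admits only type $\tau$ between $r$ and $r'$, and the functions $W_{h,j}$ and $W_{g,j}$ agree throughout.
\end{proof}

The second tool lets us ignore positivity and genericity. A {\em sketch} gives the rows non-negative weights, with positive total weight on each feature vector, and partitions them into cells. Each cell has a {\em target}. For a cell of positive weight, the target is its average productivity. For a cell of weight zero, it may be any number in the closed interval between the cell's least and greatest productivity.

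\begin{stmt}\label{sketch}
If a sketch has disadvantage of order $q$, then there are populations with disadvantage of order $q$ in which all cell values are arbitrarily close to their targets.
\end{stmt}

\begin{proof}
Give each cell of weight zero a very small weight, distributed so that its average is the target, and normalize. Each equality forbidden by genericity is a non-trivial polynomial equation in the row measures. So a further small perturbation makes the measures positive and generic. Disadvantage is a finite list of strict inequalities, and it survives both steps.
\end{proof}

\subsection{A Rigid Decision Tree for Three Groups}

\begin{proof}[Proof of \rf{first}(b)]
First let $m=3$. We write $13$ for the type $\{1,3\}$, and so on. Take $f = 4x_1+2x_2+x_3$ and name each feature vector by its productivity. The weights are as follows, with types $\emptyset$ and $123$ having weight zero.
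\begin{center}
\begin{tabular}{|l|cccccccc|}
\hline
$f$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 \\ \hline
each of types $1$ and $23$ & 0 & 0 & 20 & 10 & 0 & 0 & 1 & 1 \\
each of types $2$ and $13$ & 0 & 4 & 1 & 3 & 19 & 1 & 1 & 2 \\
each of types $3$ and $12$ & 1 & 0 & 3 & 1 & 1 & 0 & 12 & 4 \\ \hline
\end{tabular}
\end{center}
The tree first reads the type. For types $2$ and $23$ it then reads $x_1$. For types $3$ and $13$ it reads $x_2$, and then $x_1$ if $x_2=1$. For the other types it reads nothing more. With targets $7$ and $0$ for the two cells of weight zero, the fourteen cells come in this order:
\begin{center}
\begin{tabular}{|r|c|l|l||r|c|l|l|}
\hline
 & type & features & value & & type & features & value \\ \hline
1 & $123$ & all & $7$ & 8 & $13$ & $2,3$ & $2.75$ \\
2 & $13$ & $6,7$ & $20/3 \approx 6.67$ & 9 & $1$ & all & $83/32 \approx 2.59$ \\
3 & $23$ & $4,5,6,7$ & $6.5$ & 10 & $23$ & $0,1,2,3$ & $7/3 \approx 2.33$ \\
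4 & $3$ & $6,7$ & $6.25$ & 11 & $3$ & $2,3$ & $2.25$ \\
5 & $12$ & all & $113/22 \approx 5.14$ & 12 & $3$ & $0,1,4,5$ & $2$ \\
6 & $2$ & $4,5,6,7$ & $101/23 \approx 4.39$ & 13 & $2$ & $0,1,2,3$ & $1.875$ \\
7 & $13$ & $0,1,4,5$ & $85/24 \approx 3.54$ & 14 & $\emptyset$ & all & $0$ \\ \hline
\end{tabular}
\end{center}
At each change of type, the listed rows of every type form a top segment of $0,\ldots,7$. Type $123$ comes first. Cell 4 comes after types $13$ and $23$ have been admitted down to $6$, and cell 6 comes after types $12$ and $23$ have been admitted down to $4$. The types are completed in the order $123, 12, 13, 1, 23, 3, 2, \emptyset$, each after all its supersets. So the hypothesis of \rf{rigid} holds, and it continues to hold if the values move slightly.

Complementary types have equal weights, so $\sigma_j(x) = 1/2$ for all $j$ and $x$. Let $w(x)$ be the total weight on $x$, and add weight $\eta f(x) w(x)$ to each of the rows $(x,1)$, $(x,2)$ and $(x,3)$. Then
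$$\sigma_j(x) = \frac{1/2 + \eta f(x)}{1 + 3\eta f(x)},$$
which is strictly decreasing in $f(x)$. For small $\eta > 0$ the order of the cells is unchanged, and \rf{sketch} gives the required population.

For $m>3$, let the symbol $3$ stand for the whole block $\{3,\ldots,m\}$. A type $\tau$ containing some but not all of this block gets weight zero. It uses the same partition of the features as $\tau \cap \{1,2\}$, with targets raised by $\eps\,|\tau \setminus \{1,2\}|$ for a small $\eps>0$. The new cells appear just ahead of the cells they copy, larger types first. They are copies only of cells 5, 6, 9, 13 and 14, so the up-set property is preserved.
\end{proof}

\subsection{Five Groups, Each with a Bonus}

Call two probability distributions $\alpha,\beta$ on types a {\em reversal of order $q$} if some up-set $U$ has $\alpha(U)=1$ and $\beta(U)=0$, and yet
$$\alpha(D_S) < \beta(D_S) \qquad \text{whenever } 1 \leq |S| \leq q.$$

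\begin{stmt}\label{realize}
If there is a reversal of order $q$, then there is a population with one feature and disadvantage of order $q$ in which $E[f \mid \tau]$ is strictly increasing in $\tau$. The rule whose cells are the types is rigid in this population.
\end{stmt}

\begin{proof}
Let $f(x)=x \in \{0,1\}$, and put
$$\theta(\tau) = (1-\eps)\one[\tau \in U] + \eps\,\frac{|\tau|+1}{m+2}.$$
This function is strictly increasing, with values in $(0,1)$. Give type $\tau$ the weight $\alpha(\tau)+\beta(\tau)$, with a fraction $\theta(\tau)$ of it on $x=1$, and give it the target $\theta(\tau)$. As $\eps \to 0$, the distribution of types given $x=1$ tends to $\alpha$, and given $x=0$ it tends to $\beta$. So for small $\eps$ this sketch has disadvantage of order $q$. Apply \rf{sketch}. Each type is listed after all its supersets, so \rf{rigid} applies.
\end{proof}

\begin{proof}[Proof of \rf{second}(b)]
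Let $U$ consist of the types containing at least one of the blocks $\{1,2\}$ and $\{3,\ldots,m\}$. For $m=5$ this is a known voting game without rough weights; see \cite{gs} and Section~\ref{related}. Let $\alpha$ put probability $2/5$ on the first block and $3/5$ on the second. Let $\beta$ start from $[m]$ and delete a uniformly random element of each block. For $j \leq 2$ we have $\alpha(D_j) = 2/5 < 1/2 = \beta(D_j)$. For $j \geq 3$ we have $\alpha(D_j) = 3/5 < 2/3 \leq \beta(D_j)$. Now apply \rf{realize}.
\end{proof}

This example shows why the range of admission rates matters. At the rate where exactly the types in $U$ are admitted, replacing a little of $\alpha$ by a little of $\beta$ would help every group. Rigidity says that no ranking can make this replacement without a loss at some rate.

\section{Proof of First Result: Improvability Ends at Three Groups}

\subsection{Exchanges That Harm No Group}

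The operations in the next proof adapt the cell-splitting arguments of \cite{km}. We exchange equal measures between cells, so that no other cell moves and no other group is displaced.

\begin{stmt}\label{exchange}
Let $g$ be a simple approximator that is not strictly improvable. Then

(i) every non-trivial cell of $g$ contains only one type; and

(ii) $s(x,\tau) \leq s(x,\tau')$ whenever $\tau \subseteq \tau'$.
\end{stmt}

\begin{proof}
Let $C$ be a non-trivial cell containing positive measure of rows $(x,\tau')$ and $(x',\tau)$, where $f(x)>f(x')$ and $\tau \subseteq \tau'$. To {\em tilt} $C$, divide it into two identical halves. Then move a small measure $\eta$ of $(x,\tau')$ from the second half to the first, and the same measure of $(x',\tau)$ from the first to the second. By genericity no other cell has the value of $C$, so for small $\eta$ the two halves take its place in the list. At rates strictly inside the interval occupied by $C$, tilting strictly raises $V$, and it strictly raises $W_j$ for $j \in \tau' \setminus \tau$. Nothing else changes.

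A non-trivial cube with more than one type leaves a feature bit and a membership bit free. It can therefore be tilted with $\tau \subsetneq \tau'$, which is a strict improvement. This proves (i).

Suppose (ii) fails, so that $(x,\tau)$ lies in a cell $C$ of strictly higher value than the cell $C'$ containing $(x,\tau')$. Exchange a small measure of these two rows between $C$ and $C'$. All cell measures and values are unchanged, and hence so is $V$. For $j \in \tau' \setminus \tau$, the function $W_j$ strictly rises at all rates strictly between the start of $C$ and the end of $C'$. Nothing else changes.

At least one of $C,C'$ is non-trivial, since otherwise both would have value $f(x)$. It still contains two rows of the same type with different productivities. Tilting it with these rows leaves every $W_j$ unchanged and strictly raises $V$ at the middle of that cell. Together the two steps give a strict improvement.
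\end{proof}

\subsection{A Lemma about Calibrated Scores}

The following is a covariance form of the lemma on separable approximators in \cite{km}.

\begin{stmt}\label{cov}
Let $f,s,u$ be random variables on a finite probability space with $E[f \mid s,u] = s$. Suppose that $E[u \mid f]$ is strictly decreasing in $f$, and that $\Cov(u,s \mid f) \geq 0$ for every value of $f$. Then $s=f$ with probability $1$.
\end{stmt}

\begin{proof}
Write $E[u \mid f] = \varphi(f)$, where $\varphi$ is strictly decreasing on the whole real line. The first hypothesis gives $E[u(s-f)]=0$ and $E[\varphi(s)(s-f)]=0$. Using the covariance hypothesis,
$$0 = E[u(s-f)] \;\geq\; E[\varphi(f)(s-f)] \;=\; E[(\varphi(f)-\varphi(s))(s-f)].$$
The last integrand is positive wherever $s \neq f$, and zero elsewhere.
\end{proof}

\begin{stmt}\label{pivot}
Suppose that for some $S \subseteq [m]$, the ratio $\Pr[\tau \supseteq S \mid x] \,/\, \Pr[\tau \subseteq S \mid x]$ is strictly decreasing in $f(x)$. Then every simple approximator is strictly improvable.
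\end{stmt}

\begin{proof}
Suppose $g$ is simple and not strictly improvable. Form the disjoint union of a copy of the applicants with $\tau \supseteq S$ and a copy of those with $\tau \subseteq S$, and normalize its measure. Type $S$ occurs in both copies. Let $u$ be the indicator of the first copy.

By hypothesis, $E[u \mid f]$ is strictly decreasing. By \rf{exchange}(i), the applicants of any one type in any one cell have average productivity equal to the value of the cell, so $E[f \mid s,u]=s$. By \rf{exchange}(ii), at feature vector $x$ the scores are at least $s(x,S)$ in the first copy and at most $s(x,S)$ in the second, so $\Cov(u,s \mid f) \geq 0$.

Hence $s=f$ on both copies, by \rf{cov}. In particular $s(x,\emptyset) = s(x,[m]) = f(x)$ for all $x$. Now \rf{exchange}(ii) gives $s(x,\tau)=f(x)$ for every row, contradicting the non-triviality of $g$.
\end{proof}

\begin{proof}[Proof of \rf{first}(a)]
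For $m \geq 2$, take $S=[m-1]$ in \rf{pivot}. The ratio is $\sigma_S/(1-\sigma_m)$, which is strictly decreasing. For $m=1$, take $S=\{1\}$; the ratio is $\sigma_1$.
\end{proof}

\subsection{Order $m-2$ Is Not Enough}

Here it is convenient to describe a type by its set of {\em advantages} $A = [m] \setminus \tau$. The event $D_S$ becomes $\{A \subseteq B\}$, where $B = [m] \setminus S$. For a signed measure $d$ on sets, write $d[B] = \sum_{A \subseteq B} d(A)$. Call $d$ {\em admissible} if it has total mass zero and $d[B]<0$ whenever $2 \leq |B| \leq m-1$. Disadvantage of order $m-2$ says that the distribution of types changes by an admissible measure at each upward step in productivity.

We will use two families of types that cannot be compared with each other. At each step, the burden of satisfying the disadvantage condition falls on one family, leaving the other free to move in the opposite direction.

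\begin{stmt}\label{families}
For $m \geq 9$ there are families $F_1,F_2$ of pairs and triples from $[m]$, and admissible measures $d_1,d_2$ supported on $F_1 \cup F_2$, with the following properties. No member of either family contains a member of the other. For $c=1,2$, the measure $d_c$ is strictly larger on every pair in $F_c$ than on every triple in $F_c$.
\end{stmt}

\begin{proof}
Consider these two orderings of $[m]$:
$$1,2,3,\ldots,m \qquad \text{and} \qquad 3,6,9,\ldots,\;2,5,8,\ldots,\;1,4,7,\ldots.$$
Let $H_c$ be the set of triples of consecutive entries in the $c$th ordering. Since $m \geq 9$, entries at most two places apart in the second ordering differ by at least $3$. So no pair lies in both a triple of $H_1$ and a triple of $H_2$. Let $F_1$ consist of $H_1$ and the pairs inside its triples. Let $F_2$ consist of $H_2$ and all other pairs. This gives the first property.

Let $\alpha_c$ be uniform on $H_c$, and let $\beta_c$ choose a uniform pair inside a triple drawn from $\alpha_c$. Both are supported on $F_c$. Let $\nu$ be the distribution on $F_1 \cup F_2$ that gives all pairs the same probability and each triple twice that probability. Put
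$$d_1 = \alpha_2 - (1-\eta)\beta_2 - \eta\nu, \qquad d_2 = \alpha_1 - (1-\eta)\beta_1 - \eta\nu.$$
On $F_c$ we have $d_c = -\eta\nu$, which gives the second property.

It remains to check admissibility. Let $2 \leq |B| \leq m-1$. If $B$ contains no triple of $H_c$, then $\alpha_c[B]=0$ and $\nu[B]>0$. Otherwise, since $B \neq [m]$, there are two successive triples of $H_c$ of which exactly one lies in $B$. The other has exactly two elements in $B$, so $\beta_c[B] > \alpha_c[B]$. In both cases $d_{3-c}[B]<0$ for all sufficiently small $\eta>0$.
\end{proof}

\begin{proof}[Proof of \rf{first}(c)]
Assign productivities $-1,0$ to the two feature vectors of the form $01*$; $1,2$ to $00*$; $3,4$ to $10*$; and $5,6$ to $11*$. Give total weight $10$ to each of the productivities $1,2,5,6$, and total weight $1$ to each of the others.

Let $F = F_1 \cup F_2$ and let $\pi$ be uniform on $F$. At productivity $y$, let the distribution of $A$ be $\pi_y = \pi + \delta \sum_{z<y} e_z$, where
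$$(e_{-1},e_0,e_1,e_2,e_3,e_4,e_5) = (d_1,\; d_1,\; \eps d_1,\; d_2,\; \eps d_1,\; d_1,\; \eps d_2).$$
We choose $\eps>0$ small, and then $\delta>0$ small. Each $e_z$ is admissible, so these weights have disadvantage of order $m-2$.

Each type gets singleton cells at productivities $-1$ and $0$, a {\em lower} cell, and an {\em upper} cell. If $A$ is contained in a member of $F_1$, its lower and upper cells are $\{1,2\}$ and $\{3,4,5,6\}$. Otherwise they are $\{1,2,3,4\}$ and $\{5,6\}$; this case includes all of $F_2$. These four sets are the cubes $00*$, $1{*}{*}$, $*0*$ and $11*$. The partition is a decision tree that reads the type, and then starts with $x_1$ in the first case and $x_2$ in the second.

Let $I$ be one of the four sets, and let $E_I$ and $\Cov_I$ refer to the total weights restricted to $I$. For $A \in F$, the average productivity of type $A$ on $I$ is
$$E_I[f] + \frac{\Cov_I(f,\pi_f(A))}{E_I[\pi_f(A)]} \;=\; E_I[f] + \delta\,|F| \sum_{z:\; z,\,z+1 \in I} c_{I,z}\, e_z(A) + O(\delta^2),$$
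where $c_{I,z} = \Cov_I(f,\one[f>z]) > 0$. The sum is a positive multiple of $d_1(A)$ for $I=\{1,2\}$, and of $d_2(A)$ for $I=\{5,6\}$. It is $c_{I,4}\,d_1(A)+O(\eps)$ for $I=\{3,4,5,6\}$, and $c_{I,2}\,d_2(A)+O(\eps)$ for $I=\{1,2,3,4\}$.

By \rf{families}, within each family the pairs therefore have strictly higher values than the triples, in both the lower and the upper cells. There are no containments between the families. So on $F$, both values are strictly increasing functions of $\tau$. The four averages $E_I[f]$ are $3/2$ and $37/22$ for the lower cells, and $117/22$ and $11/2$ for the upper cells. Hence the lower values lie in $(1,2)$ and the upper values lie in $(5,6)$.

Extend these two functions to strictly increasing functions on all types, with values in the same open intervals. This can be done one type at a time, choosing a value strictly between those already assigned to its subsets and its supersets. Use the extensions as targets, and apply \rf{sketch}.

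The resulting list has all upper cells first, then all lower cells, then the singletons, among which we break ties in favor of larger $|\tau|$. In each block, every type comes after its supersets. The upper cell is a top segment of productivities that can only grow as $\tau$ grows. So every initial part of the list is an up-set, and \rf{rigid} applies.
\end{proof}

\section{Proof of Second Result: Bias Ends at Five Groups}

We first determine how large the order of a reversal can be.

\begin{stmt}\label{noreversal}
There is no reversal of order $\max(1,m-3)$.
\end{stmt}

\begin{proof}
Let $U$ be an up-set with $\alpha(U)=1$ and $\beta(U)=0$. Then $[m] \in U$ and $\emptyset \notin U$.

If $U$ contains a type of size at most $m-3$, then $m \geq 4$ and $U$ contains a type $S$ of size exactly $m-3$. Since $D_S \subseteq U$, we get $\beta(D_S) = 0 \leq \alpha(D_S)$.

If $[m] \setminus \{j\} \notin U$ for some $j$, then $U \subseteq D_j$, and so $\alpha(D_j) = 1 \geq \beta(D_j)$.

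In the remaining case, types in $U$ have size at least $m-2$, and types outside $U$ have size at most $m-2$. Then $\sum_j \alpha(D_j) \geq m-2 \geq \sum_j \beta(D_j)$, so $\alpha(D_j) \geq \beta(D_j)$ for some $j$.
\end{proof}

\begin{stmt}\label{reversal}
For $m \geq 9$ there is a reversal of order $m-4$.
\end{stmt}

\begin{proof}
We again work with the advantages $A = [m] \setminus \tau$. Divide $[m]$ into three parts whose sizes $n_1,n_2,n_3 \geq 3$ differ by at most one. Let $U$ be the up-set of types with at most one advantage in each part. Let $\alpha$ choose one advantage from each part, uniformly and independently. Let $\beta$ choose a uniformly random part, and then a uniform pair of advantages from it.

We need $\alpha[B]<\beta[B]$ whenever $4 \leq |B| \leq m-1$. If $B$ has $b_i$ elements in part $i$, then
$$\alpha[B] = \rho_1\rho_2\rho_3, \qquad \beta[B] = \frac{\kappa_1+\kappa_2+\kappa_3}{3}, \qquad \text{where } \rho_i = \frac{b_i}{n_i},\quad \kappa_i = \frac{b_i(b_i-1)}{n_i(n_i-1)}.$$
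Some $b_i$ is at least $2$, so $\beta[B]>0$. We may therefore assume that no $b_i$ is zero. Up to symmetry there are three cases.

\medskip
{\bf Case 1:} {\em All $b_i \geq 2$.} The quantity $(b-1)/b^2$ is strictly decreasing for $b \geq 2$. So $\kappa_i \geq \rho_i^3$, strictly if $b_i<n_i$. Since $B \neq [m]$, we get $\beta[B] \geq (\kappa_1\kappa_2\kappa_3)^{1/3} > \alpha[B]$.

\medskip
{\bf Case 2:} {\em $b_1,b_2 \geq 2$ and $b_3=1$.} For $i=1,2$ we have $\kappa_i > \rho_i^2/2$. So $\beta[B] > \rho_1\rho_2/3 \geq \rho_1\rho_2/n_3 = \alpha[B]$.

\medskip
{\bf Case 3:} {\em $b_1 \geq 2$ and $b_2=b_3=1$.} Both $n_2$ and $n_3$ are at least $\max(3,n_1-1)$, so
$$\beta[B] \geq \frac{\rho_1}{3(n_1-1)} \geq \frac{\rho_1}{n_2n_3} = \alpha[B].$$
The second inequality is strict unless $(n_1,n_2,n_3)=(4,3,3)$. For these sizes, modify $\beta$ so that it chooses the part of size four with probability slightly above $1/3$. This makes the tight inequalities strict and preserves the others.
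\end{proof}

\begin{proof}[Proof of \rf{second}(a) and (c)]
Part (c) follows from \rf{reversal} and \rf{realize}.

For (a), let $q = \max(1,m-3)$, and suppose that $\theta_X$ is non-decreasing in $\tau$ for some $X$ with $|X| \geq 2$. Put $t = E[f \mid x \in X]$ and
$$d(\tau) = \Pr[\tau \mid x \in X]\,(\theta_X(\tau)-t).$$
The signed measure $d$ has total mass zero. For $1 \leq |S| \leq q$,
$$d(D_S) = \Cov(f(x),\sigma_S(x) \mid x \in X) < 0,$$
since $\sigma_S$ is strictly decreasing in $f$. In particular $d \neq 0$, so $d = c(\alpha-\beta)$, where $c>0$ and $\alpha,\beta$ are the normalized positive and negative parts of $d$. The set $U = \{\tau : \theta_X(\tau)>t\}$ is an up-set with $\alpha(U)=1$ and $\beta(U)=0$. This is a reversal of order $q$, contradicting \rf{noreversal}. So the population turns disadvantage into bias.

Now take a non-trivial variable-selection rule. If it ignores some membership bit, it violates \rf{exchange}(i). If it reads them all, its score on each pooled set $X$ is $\theta_X$, and it violates \rf{exchange}(ii). Either way, it is strictly improvable.
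\end{proof}

\section{What Survives for Any Number of Groups}

Two conclusions hold for all $m$ with disadvantage of order $1$. The first shows that our counterexamples need dependence among the groups.

\begin{stmt}
Assume disadvantage of order $1$, and suppose that the $m$ memberships are independent given $x$. Then every simple approximator is strictly improvable, and the population turns disadvantage into bias.
\end{stmt}

\begin{proof}
Harris's inequality \cite{harris} says that two non-decreasing functions of independent bits have non-negative covariance. Let $u$ be the indicator of $D_1$. If a simple approximator were not strictly improvable, \rf{exchange} and Harris's inequality would supply the hypotheses of \rf{cov}. This would give $s=f$, contradicting non-triviality. If some $\theta_X$ with $|X| \geq 2$ were non-decreasing, the same argument would apply conditionally on $x \in X$, with $s=\theta_X(\tau)$.
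\end{proof}

The second conclusion concerns groups as a whole. As in \cite{km}, call $g$ {\em group-agnostic} if each cell consists of all rows with features in some set, and let $\chi(g)$ be obtained by splitting its non-trivial cells by type. Even when every disadvantage earns a bonus under $\chi(g)$, every group loses somewhere.

\begin{stmt}
Assume disadvantage of order $1$, and let $g$ be non-trivial and group-agnostic. For every $j$ there is a rate $r$ with $W_{\chi(g),j}(r) < W_{g,j}(r)$.
\end{stmt}

\begin{proof}
Fix $j$ and drop it from the notation. Let $h=\chi(g)$, and let $o$ be the approximator with one cell for each feature vector. The rule $g$ admits the same fraction of every type at a given feature vector, and $o$ admits feature vectors in increasing order of $\sigma_j$. So $W_g \geq W_o$, and it suffices to rule out $W_h \geq W_o$ at all rates.

Let $v$ and $w$ denote the derivatives of $V$ and $W$; they are step functions. Suppose $W_h \geq W_o$. Since $v_h$ is non-increasing and $W_h(1)=W_o(1)$, summation by parts gives $\int_0^1 v_h w_h \geq \int_0^1 v_h w_o$. Each cell of $h$ has a single type or a single feature vector, so $\int_0^1 v_h w_h = E[f\,\one_{D_j}] = \int_0^1 v_o w_o$. Therefore
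$$0 \;\leq\; \int_0^1 (v_o-v_h)\,w_o \;=\; -\sum_i \big(V_o(r_i)-V_h(r_i)\big)\,J_i,$$
where the $r_i$ are the boundaries between cells of $o$, and $J_i>0$ is the jump of $w_o$ at $r_i$. Since $V_o \geq V_h$, we must have $V_h(r_i)=V_o(r_i)$ for all $i$. So at each $r_i$, the rule $h$ has admitted exactly the most productive feature vectors. This is impossible, since $h$ has a non-trivial cell.
\end{proof}

\section{Further Related Work}\label{related}

The model and the case $m=1$ of our positive results are due to Kleinberg and Mullainathan \cite{km}. Later work on how the information in a score affects fairness includes Garg, Kim and Reingold \cite{gkr}, and Garg, Li and Monachou \cite{glm}. We know of no earlier treatment of the two results of \cite{km} for overlapping groups.

It is well known that guarantees for single groups need not extend to their intersections \cite{foulds,kearns}. The closest work on selection is by Mehrotra, Pradelski and Vishnoi \cite{mpv}, who show the advantage of intersectional constraints when evaluations suffer from implicit bias. In that literature, intersections enter the fairness requirement. Here scores are unbiased averages and equity is measured only for the $m$ groups; it is the {\em hypothesis} that has to refer to intersections.

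An up-set of types is a simple game in the sense of voting theory. Such a game is {\em roughly weighted} if there are non-negative weights and a quota, not all zero, such that coalitions above the quota win and those below it lose \cite{tz}. Gvozdeva and Slinko \cite{gs} characterized failures of rough weightedness by certificates that amount to our reversals of order $1$, and they proved that every game with at most four players is roughly weighted. The order-$1$ combinatorics behind the number five is thus theirs. We add its connection to screening, and the higher-order statements \rf{noreversal} and \rf{reversal}.

The five-group example is a form of Simpson's paradox \cite{blyth} in which all the variables reverse at once, each when conditioned on the rest. Dai and Wang \cite{dw} study a different form with many variables, in which one association reverses repeatedly as conditioning variables are added.

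\section{Conclusion}

With one or two disadvantaged groups, a simple rule can be rejected without weighing anyone's interests against anyone else's. With three, helping one group may require a decision about who pays. For large $m$, no assumption of disadvantage in low-order intersections removes this possibility.

Several questions remain. We have not determined the least sufficient order in \rf{first} for $4 \leq m \leq 8$, or in \rf{second} for $6 \leq m \leq 8$. We have also assumed that every combination of memberships occurs. Attributes with several exclusive categories rule out some types, and it would be interesting to classify the families of types for which every simple rule remains improvable.

\end{document}
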